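\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ec}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\rank}{\operatorname{rank}}

\title{Projection Beats Addition:\\ Strict Separation and Its Size for Arbitrary Spherical Latents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data and noise lie on one sphere in $\R^n$, the radial part of the flow-matching field is known. A network can be added to this part directly, or after a projection onto the tangent space. Chen and Zhou proved that, for a network of output rank $d$, projection has the strictly smaller reducible error if the data lie in a subspace of dimension $r\le d<n-r$. We remove both the subspace and the restriction on $d$. For every $1\le d<n$ and every finite time weighting, projection is strictly better for all data except independent uniform tokens. We also characterise its ties with scalar preconditioning and with clean-data prediction, and the data on which it costs nothing. Under the velocity loss we determine the size of the gap. Apart from a common term, addition pays the arithmetic mean of the noise energy and the data energy outside the range of the output head, whereas projection pays their geometric mean. The first formula holds up to an absolute constant. The second holds up to $O(n^{1/4})$ when $n-d$ is proportional to $n$ and the data do not have rank exactly $d+1$. The gap can be of order $n$ for well-conditioned data of full rank.
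\end{abstract}

\section{Introduction}\label{sec:intro}

Representation autoencoders describe an image by tokens with hundreds of channels \citep{rae}. A transformer that is narrower than these tokens can only produce outputs in a proper affine subspace, and the error it must make depends on how its output is turned into a velocity field. Common choices are clean-data prediction \citep{jit}, a scalar skip connection \citep{edm} and, for tokens of fixed norm, projection onto the tangent space of the sphere \citep{rjf}.

\citet{cz} compare these choices by the error that no network of output rank $d$ can avoid. Their central result, Theorem~2, considers two formulations that supply the same exact radial field: (E) adds the network output to it, and (P) projects the output first. They prove $\Ec_d(\mathrm P)\le\Ec_d(\mathrm E)$ for all spherical data. For data in an $r$-dimensional subspace they prove
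\begin{equation}\label{eq:cz}
 \Ec_d(\mathrm E)\ge(n-d-r)_+\,e_{\mathrm E},\qquad \Ec_d(\mathrm P)=0\quad\text{if }d\ge r,
\end{equation}
with $e_{\mathrm E}>0$, and a similar lower bound for a scalar offload (S). This separates the formulations when $r\le d<n-r$, so the data must occupy fewer than half of the directions. The latents they measure have rank $n-1$ or $n$. For such data they give a sufficient condition for (P) to beat (S), which is inconclusive in five of their six cases \citep[Proposition~D.1, Appendix~G]{cz}.

Is the advantage of projection then an effect of low rank? We show that any departure from independent uniform tokens produces it, and we identify the quantity that sets its size.

\paragraph{Contributions.}
\begin{enumerate}[label=\arabic*.]
\item \emph{Strict separation for arbitrary data.} For every $1\le d<n$ we find all cases in which (P) ties with (E), with (S) or with clean-data prediction, and all cases in which (P) has zero error (Theorem~\ref{thm:strict}). Tokens may be dependent, their law needs no density, and the loss may be concentrated at a single time.
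\item \emph{Formulas for the costs.} Under the velocity loss we compute the errors of (E) and (S) exactly, show that they differ by at most $\pi/2$ for all data, and compute the error of (P) up to an explicit remainder (Theorem~\ref{thm:size}).
\item \emph{Spectral bounds and their extremal data.} We extend \eqref{eq:cz}, under the velocity loss, to arbitrary spectra. Finite data sets attain the resulting upper bound for (S), and products of spheres attain the lower bound to leading order (Proposition~\ref{prop:spectrum}).
\end{enumerate}

\section{Setting: spherical latents and a rank-limited learner}\label{sec:setting}

The model is that of \citet[Section~5]{cz}. Let $n\ge3$ and $R=\sqrt n$. The clean grid $X=(x_i)$ is a finite family of tokens on the sphere of radius $R$ in $\R^n$, with an arbitrary joint law. The noise tokens $\varepsilon_i$ are uniform on that sphere, independent of each other and of $X$. At time $t\in(0,1)$ the noisy grid $Z$ has tokens $z_i=(1-t)x_i+t\varepsilon_i$.

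We omit the index for a uniformly drawn position. The denoiser is $D=\E[x_i\mid Z]$ and the Bayes velocity is $(z-D)/t$. The second moment $M=\E xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and trace $n$. The data need not be centred.

Expanding $|z-(1-t)x|^2=t^2R^2$ gives
\begin{equation}\label{eq:h}
 z^\top x=h_D:=\frac{|z|^2+(1-2t)R^2}{2(1-t)}.
\end{equation}
Hence $D=c_{\rm ex}z+P_TD$, where $c_{\rm ex}=h_D/|z|^2$, $\hat z=z/|z|$ and $P_T=I-\hat z\hat z^\top$.

A network of output rank $d$ has output $f=Wh_i(Z,t)+\mu$. The head $W\in\R^{n\times d}$ and the bias $\mu$ are common to all positions and times, and $h_i$ is any measurable function. A \emph{time weighting} is a nonzero finite measure $q$ on $(0,1)$, and the \emph{velocity loss} is the case of Lebesgue measure. A formulation turns $f$ into an estimate $\widehat D$, and so into the velocity $(z-\widehat D)/t$. Its \emph{reducible error} is
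\[
 \Ec_d=\inf_f\|\widehat D-D\|_q^2,\qquad \|y\|_q^2:=\int t^{-2}\,\E|y|^2\,q(dt).
\]
Throughout, $1\le d\le n-1$ and $k=n-d$.

\section{Formulations and the learner's task}\label{sec:formulations}

With $\nu_t=(1-t)^2+t^2$ and $\bar c_t=(1-t)/\nu_t$, the formulations to be compared are:
\begin{itemize}
\item[(E)] \emph{Exact compensation}: $\widehat D=c_{\rm ex}z+f$.
\item[(P)] \emph{Projection}: $\widehat D=c_{\rm ex}z+P_Tf$.
\item[(S)] \emph{Scalar offload}: $\widehat D=\bar c_tz+f$.
\item[(C)] \emph{Clean-data prediction}: $\widehat D=f$.
\end{itemize}
We call a formulation \emph{additive} if $\widehat D=cz+f$ for a prescribed scalar $c=c(z,t)$, as in (E), (S) and (C).

Errors arise in the $k$-dimensional subspace $N$ that the head does not reach. Write $y_N=P_Ny$ for the orthogonal projection onto $N$, and let $\Pi$ be the orthogonal projection onto $N\cap z^\perp$. For $\mu\in N$ and an additive formulation (A) with coefficient $c$, set
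\[
 C_{\mathrm A}(N,\mu)=\|D_N-cz_N-\mu\|_q^2,\qquad C_{\mathrm P}(N,\mu)=\|\Pi(D-\mu)\|_q^2 .
\]

\begin{proposition}[Projection is a free scalar skip]\label{prop:skip}
\leavevmode
\begin{enumerate}
\item \emph{Reduction.} For each of these formulations, $\Ec_d$ is the minimum of $C(N,\mu)$ over $\dim N=k$ and $\mu\in N$. It is finite for (E), (P) and (S).
\item \emph{The saving.} For every additive formulation,
\begin{equation}\label{eq:saving}
 C_{\mathrm A}(N,\mu)=C_{\mathrm P}(N,\mu)+\Bigl\|\frac{z_N^\top(D-cz-\mu)}{|z_N|}\Bigr\|_q^2 .
\end{equation}
\item \emph{An equivalent gate.} $\Ec_d(\mathrm P)$ is the infimum of $\|cz+f-D\|_q^2$ over networks $f$ of output rank $d$ and all measurable scalars $c=c_i(Z,t)$.
\end{enumerate}
\end{proposition}

In particular (P) is never worse than an additive formulation. This weak inequality also follows from Proposition~2 of \citet{cz}. The next two sections determine when it is strict and by how much. All proofs are in Appendix~\ref{app:proofs}.

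\section{Separation: same information, strictly different costs}\label{sec:strict}

Let $O(N)$ be the group of orthogonal maps of $\R^n$ that fix $N^\perp$ pointwise.

\begin{definition}[Symmetric grids]
The grid is \emph{$N$-symmetric} if its law is unchanged when any one token $x_i$ is replaced by $Ux_i$, for any $U\in O(N)$.
\end{definition}

An $\R^n$-symmetric grid consists of independent uniform tokens. We call it \emph{pure noise}.

\begin{theorem}[Ties occur only at zero error]\label{thm:strict}
Take any law of the clean grid, any time weighting and any $1\le d\le n-1$.
\begin{enumerate}
\item \emph{Exact compensation.} $\Ec_d(\mathrm P)<\Ec_d(\mathrm E)$ unless the grid is pure noise. For pure noise both errors vanish.
\item \emph{Scalar offload and clean-data prediction.} $\Ec_d(\mathrm P)<\Ec_d(\mathrm S)$ unless the grid is pure noise and $q$ is concentrated at $t=1/2$. Also $\Ec_d(\mathrm P)<\Ec_d(\mathrm C)$ unless $x$ lies almost surely in an affine subspace of dimension $d$. In each exceptional case both errors vanish.
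\item \emph{When projection costs nothing.} Always $\Ec_{n-1}(\mathrm P)=0$. For $d\le n-2$, $\Ec_d(\mathrm P)=0$ if and only if there is a subspace $N$ of dimension $n-d$ such that $x_N$ is almost surely constant or the grid is $N$-symmetric.
\end{enumerate}
\end{theorem}

The range of $d$ cannot be extended upwards, because all four errors vanish at $d=n$. Part (c) shows that low rank is one of exactly two reasons for which projection can be lossless at $d\le n-2$. The other is rotational symmetry outside the head, which is compatible with full rank.

The proof of (a) uses the fact that $z$ confines $x$ to the hyperplane \eqref{eq:h}. As a result, averages of $P_TD$ are gradients of smoothed versions of the data law on the sphere. A tie forces the last term of \eqref{eq:saving} to vanish, which makes each smoothed law constant along every quarter circle from $N^\perp$ to $N$. These arcs connect the whole sphere, so the law is uniform.

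\section{Size of the gap: arithmetic versus geometric mean}\label{sec:size}

In this section $q$ is the velocity loss. Let $\Omega$ be the angle between $x$ and $\varepsilon$, and let $\tail_d$ denote the sum of the $k$ smallest eigenvalues of a symmetric matrix. Put
\[
 K=\int_0^1\E\bigl[(x-D)(x-D)^\top\bigr]\frac{dt}{t^2},\qquad
 e_{\mathrm E}=\frac\pi4\,\frac n{n-1}\,\E\sin\Omega,\qquad
 \delta=\frac{\sqrt n}{k^{1/4}}.
\]
The matrix $K$ is the irreducible error, and it is the same for all formulations. The constant $e_{\mathrm E}$ is the one in \eqref{eq:cz}. In a $k$-dimensional subspace $N$ the noise has mean energy $k$ and a token has energy $|x_N|^2$. The two means of these energies define
\begin{align*}
 A_d&=\min_{\dim N=k}\Bigl\{\frac\pi2\,\E\,\frac{k+|x_N|^2}{2}-\tr(P_NK)\Bigr\}=\tail_d\Bigl(\frac\pi4(I+M)-K\Bigr),\\
 G_d&=\min_{\dim N=k}\Bigl\{\frac\pi2\,\E\sqrt{k\,|x_N|^2}-\tr(P_NK)\Bigr\}.
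\end{align*}
Let $N_A$ and $N_G$ be any minimisers of these two problems.

\begin{theorem}[Arithmetic versus geometric mean]\label{thm:size}
For any law of the clean grid and any $1\le d\le n-1$:
\begin{enumerate}
\item \emph{Addition pays the arithmetic mean.}
\[
 \Ec_d(\mathrm S)=A_d,\qquad
 \Ec_d(\mathrm E)=\tail_d\Bigl(e_{\mathrm E}\bigl(I+\tfrac{n-2}{n}M\bigr)-K\Bigr),\qquad
 -\frac\pi2\le\Ec_d(\mathrm E)-A_d\le\frac\pi4 .
\]
\item \emph{Projection pays the geometric mean.} $\Ec_d(\mathrm P)\le G_d+7\delta$. If $\rank M\ne d+1$, then also $\Ec_d(\mathrm P)\ge G_d-\pi\delta$.
\item \emph{The gap.} We have
\[
 \frac\pi4\,\E\bigl(\sqrt k-|x_{N_A}|\bigr)^2-9\delta\ \le\ \Ec_d(\mathrm E)-\Ec_d(\mathrm P)\ \le\ \frac\pi4\,\E\bigl(\sqrt k-|x_{N_G}|\bigr)^2+4\delta ,
\]
where the upper bound assumes $\rank M\ne d+1$. Moreover, for every rank,
\begin{equation}\label{eq:gap}
 \Ec_d(\mathrm E)-\Ec_d(\mathrm P)\ \ge\ \frac\pi4\Bigl(\sqrt k-\sqrt{\E|x_{N_A}|^2}\Bigr)^2-\frac\pi2 .
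\end{equation}
\end{enumerate}
\end{theorem}

The gap thus measures the mismatch between the amplitudes of data and noise outside the head. Unoccupied directions are the extreme case $x_N=0$, where the mismatch costs $\pi/4$ per direction, in agreement with \eqref{eq:cz}. Fluctuations of $|x_N|$ from token to token also contribute, since projection chooses its skip coefficient separately for each token. Rank $d+1$ is exceptional because it is the only case in which a bias can help (P) under this loss.

\subsection{What the spectrum determines}

The matrix $K$ depends on the whole law, but it lies between $0$ and $\frac\pi2M^{1/2}$, and both ends matter. For $\gamma>0$ let
\[
 H_d(\gamma)=\frac{\pi}{4\gamma}\,\min_{|J|=k}\ \sum_{j\in J}\bigl(\sqrt{\lambda_j}-\gamma\bigr)^2 ,
\]
and let $m_k$ be the mean length of the projection of $\varepsilon$ onto a subspace of dimension $k-1$.

\begin{proposition}[Spectral bounds and extremal data]\label{prop:spectrum}
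\leavevmode
\begin{enumerate}
\item \emph{Any data.} With $\Lambda_d=\sum_{j\le d}(\lambda_j-2\sqrt{\lambda_j})_+$,
\begin{gather*}
 H_d(1)\le\Ec_d(\mathrm S)\le\frac\pi4(k+\tail_dM),\qquad \Ec_d(\mathrm P)\le\frac\pi2\sqrt{k\,\tail_dM},\\
 \Ec_d(\mathrm E)-\Ec_d(\mathrm P)\ge\frac\pi4\bigl(\sqrt k-\sqrt{n-\Lambda_d}\bigr)_+^2-\frac\pi2 .
\end{gather*}
\item \emph{Finite data sets.} If $x$ takes finitely many values, then $K=0$, so $\Ec_d(\mathrm S)=\frac\pi4(k+\tail_dM)$. If also $\rank M\ne d+1$, then
\[
 \Ec_d(\mathrm P)=\frac\pi2\,m_k\min_{\dim N=k}\E|x_N| .
\]
\item \emph{Products of spheres.} Split $\R^n$ into orthogonal blocks of dimension at least $n_0\ge2$. Let the tokens be i.i.d., with independent block components, each uniform on a centred sphere in its block. Then
\[
 0\le\Ec_d(\mathrm S)-H_d(1)\le\frac{\pi n}{n_0},\qquad
 -6\sqrt{k\lambda_1}\le\Ec_d(\mathrm P)-\inf_{\gamma>0}H_d(\gamma)\le\frac{\pi n}{n_0},
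\]
where the lower bound for (P) assumes $\rank M\ne d+1$.
\end{enumerate}
\end{proposition}

For data of rank $r$ we have $H_d(1)\ge\frac\pi4(n-d-r)_+$, and $\tail_dM=0$ when $d\ge r$. So (a) contains the earlier velocity-loss bounds for (S) and (P), and it is stable under small perturbations of the spectrum. By Theorem~\ref{thm:size}(a), each bound for (S) holds for (E) up to $\pi/2$. In (c), addition is cheap only if $k$ eigenvalues lie near $1$, whereas projection is cheap if $k$ eigenvalues lie near any common value.

\begin{example}[A linear gap at full rank]\label{ex:full}
Let $n\ge8$ be divisible by $4$ and let $d=n/4$. In Proposition~\ref{prop:spectrum}(c), take one block of dimension $n/4$ with eigenvalue $13/4$ and one of dimension $3n/4$ with eigenvalue $1/4$. The grid is symmetric in the second block, and $H_d(1)=3\pi n/64$. Hence
\[
 \Ec_d(\mathrm P)=0,\qquad \Ec_d(\mathrm E)=\frac{3\pi}{64}\,n+O(1).
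\]
The covariance has full rank and condition number $13$, so \eqref{eq:cz} says nothing here.
\end{example}

\subsection{Reading the measured latents}

\citet[Appendix~G]{cz} report spectra of DINOv2, SigLIP2 and MAE tokens, each with and without standardisation. None of the six spectra is flat, so none of these grids is pure noise. Theorem~\ref{thm:strict} therefore ranks (P) strictly ahead of both (E) and (S) in all six cases, at every time and every $1\le d<768$. This settles the five cases that their criterion left undecided.

One reported number can already give a quantitative bound. For unstandardised MAE tokens the mean carries a share $0.764$ of the energy, so $\lambda_1\ge586$. At $d=256$, Proposition~\ref{prop:spectrum}(a) then gives $\Ec_d(\mathrm E)-\Ec_d(\mathrm P)\ge41$ under the velocity loss, whatever the rest of the law may be.

\section{Related work}\label{sec:related}

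\paragraph{Rank limits and skip connections.} \citet{rae} bound the loss of a narrow network by a spectral tail. The formulations and the reducible error used here come from \citet{cz}. So do the substitution of an angle for time and the reflection $\Omega\mapsto\pi-\Omega$, which they use to evaluate $e_{\mathrm E}$ in unoccupied directions. They also apply the linear-estimator bound to velocity prediction. \citet{kang} derive error floors for deterministic skips under an input bottleneck, and \citet{martin} analyse direction-dependent skips for Gaussian data. \citet{liang} learn a time-dependent scalar skip, and \citet{lei} study feature-level gates on long skips empirically.

\paragraph{Spherical symmetry.} \citet{eaton} characterises spherical laws by the vanishing of $\E[v^\top x\mid u^\top x]$ for all orthogonal $u,v$. Theorem~\ref{thm:strict} is a rigidity statement of the same kind. In part (a), however, only one direction $v$ is controlled for each $u$, and the proof uses only hyperplanes that are nearly tangent to the sphere.

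\paragraph{Shrinkage and subspace fitting.} The remainder in Theorem~\ref{thm:size}(b) is controlled with the shrinkage rule of \citet{js}. The objective $\E|x_N|$ in Proposition~\ref{prop:spectrum}(b) is that of rotationally invariant $L_1$ principal component analysis \citep{ding}. On a finite data set, (P) selects this robust subspace, while (E) and (S) select the leading eigenspace of $M$.

\section{Discussion}\label{sec:discussion}

\subsection{Consequences for design}

By Proposition~\ref{prop:skip}(c), one extra network output that multiplies $z$ has the same reducible error as projection, and it makes no use of the norm constraint. If the skip must be fixed in advance, consider the coefficient of \citet{edm} with data scale $\gamma$. By \eqref{eq:edm} below, the best scale for a given head under the velocity loss is $\gamma^2=\E|x_N|^2/k$. It is set by the directions the head misses, whereas (S) sets it by all directions.

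\subsection{Scope}

Theorem~\ref{thm:strict} covers every time weighting but is qualitative, and Theorem~\ref{thm:size} is proved for the velocity loss only. We have not optimised its remainder: $7\delta\approx41$ at $n=768$ and $d=256$, so \eqref{eq:gap} can be the more useful bound at that size. Both theorems concern the best representable field and say nothing about training or decoded image quality. They do not compare (P) with matrix-valued skips.

\section{Conclusion}

Below the token dimension, projecting the network output is strictly better than adding it for every spherical latent distribution other than pure noise. Under the velocity loss, the size of the advantage is governed by how far the amplitude of the data outside the head is from that of the noise. The low-rank separation is the case in which that amplitude is zero.

\appendix

\section{Notation and conventions}\label{app:notation}

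\emph{Angles.} Put $\hat x=x/R$ and $\sigma=t/(1-t)$, so that $dt/t^2=d\sigma/\sigma^2$. Write $\varepsilon=R(\cos\Omega\,\hat x+\sin\Omega\,e)$. Given the clean grid and the other noise tokens, $\Omega$ and $e$ are independent, $\Omega$ has density proportional to $\sin^{n-2}\Omega$ on $(0,\pi)$, and $e$ is a uniform unit vector of $x^\perp$. The angle $\theta$ between $x$ and $z$ satisfies
\begin{equation}\label{eq:angles}
 \hat z=\cos\theta\,\hat x+\sin\theta\,e,\qquad
 \cot\theta=\cot\Omega+\frac1{\sigma\sin\Omega},\qquad
 P_Tx=R\sin\theta\,(\sin\theta\,\hat x-\cos\theta\,e).
\end{equation}
Since $|z|^2=R^2(\nu_t+2t(1-t)\cos\Omega)$, both $\Omega$ and $\theta$ are functions of $(z,t)$. For $1\le\dim N\le n-1$, the vector $\varepsilon_N$ has a density on $N$, and hence so does $z_N$. In particular $z_N\ne0$ almost surely.

\emph{Smoothing.} Let $du$ be the uniform probability measure on the unit sphere. Choose smooth $\chi_j\ge0$ on $[-1,1]$, vanishing on $[-1,1-1/j]$, with $\int\chi_j(u^\top\hat x)\,du=1$. For continuous $F$,
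\begin{equation}\label{eq:approx}
 \int\chi_j(u^\top\hat x)F(u,x)\,du\longrightarrow F(\hat x,x)\quad\text{uniformly on }|x|=R .
\end{equation}
At a fixed time and position $i$, let $Z_{-i}$ be the other noisy tokens and let $g$ be a bounded measurable function of $Z_{-i}$. Define the signed measure $Q_g(B)=\E[g\,\mathbf 1\{\hat x_i\in B\}]$ and the smooth functions
\[
 \Phi_j(u)=\E\bigl[g\,\chi_j(u^\top\hat x_i)\bigr].
\]
By \eqref{eq:approx}, $\Phi_j\,du$ converges weakly to $Q_g$.

\section{Proofs}\label{app:proofs}

\subsection{Formulations}

\begin{proof}[Proof of Proposition~\ref{prop:skip}]
Enlarging the range of $W$ cannot increase the error. So take this range to be $N^\perp$ with $\dim N=k$, and absorb the $N^\perp$ component of $\mu$ into $h_i$. In an additive formulation the best $h_i$ cancels the error in $N^\perp$ and leaves $C_{\mathrm A}(N,\mu)$. Under (P),
\[
 |\widehat D-D|=|P_T(f-D)|=\min_{c\in\R}|cz+f-D|,
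\]
which proves (c). Minimising over $h_i$ and then over $c$ leaves the distance from $D_N-\mu$ to the line $\R z_N$, namely $|\Pi(D-\mu)|$. The minimisers are measurable. Part (b) is the orthogonal decomposition $N=(N\cap z^\perp)\oplus\R z_N$.

We have $|P_TD|\le|D-\bar c_tz|$ and $\E|D-\bar c_tz|^2\le\E|x-\bar c_tz|^2=nt^2/\nu_t\le2nt^2$. Hence $C(N,0)$ is finite for (S) and (E), and by (b) for (P).

It remains to show that the infima are attained. For (P) with $k=1$ this is trivial, because $\Pi=0$. Otherwise, when $(N_j,\mu_j)\to(N,\mu)$ the integrands converge almost surely, so $C$ is lower semicontinuous by Fatou's lemma. If $|\mu_j|\to\infty$, pass to a subsequence with $N_j\to N$ and $\mu_j/|\mu_j|\to u$. Fatou's lemma bounds $\liminf C(N_j,\mu_j)/|\mu_j|^2$ from below by $\|u\|_q^2$ in the additive case and by $\|\Pi u\|_q^2$ for (P). Both are positive, the latter because $k\ge2$ and $z_N$ has a density. So the sublevel sets of $C$ are compact.
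\end{proof}

\subsection{Separation}

\begin{lemma}[Testing an identity for the denoiser]\label{lem:test}
Fix a time and a position. Let $a(z,x)$ be continuous, real-valued and affine in $x$, and suppose that $a(z,D)=0$ almost surely.
\begin{enumerate}
\item $\E\,a(z,x)=\E\,a(x,x)=\E\,a((1-2t)x,x)=0$.
\item Suppose also that $a$ is positively homogeneous in $z$. There is $p_0<1$, depending only on $n$ and $t$, such that
\[
 \E\bigl[g\,\chi(u^\top\hat x)\,a(u,x)\bigr]=0
\]
for every unit vector $u$, every bounded $g=g(Z_{-i})$ and every continuous $\chi$ on $[-1,1]$ that vanishes on $[-1,p_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a$ is affine in $x$, $\E[a(z,x)\mid Z]=0$.

\emph{(a)} The first identity is immediate. As $\Omega$ is a function of $z$, the mean of $a(z,x)$ also vanishes conditionally on $\Omega<\eta$ and conditionally on $\Omega>\pi-\eta$. These events are independent of $x$. On them $z$ tends uniformly to $x$ and to $(1-2t)x$, respectively, as $\eta\to0$.

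\emph{(b)} By \eqref{eq:angles}, $\theta$ is a nonconstant analytic function of $\Omega$, so it has a density. Near $\Omega=0$ this function is a diffeomorphism with $\theta\sim t\Omega$, so the density is positive on some interval $(0,\theta_0)$. Thus, given the clean grid and the other noise tokens, $\hat z$ has a density $\rho(u^\top\hat x)$ with respect to $du$, and $\rho>0$ on $(p_0,1)$ for $p_0=\cos\theta_0$.

For continuous $\phi$, the variable $g\,\phi(\hat z)\chi(\cos\theta)/\rho(\cos\theta)$, set to zero where $\chi$ vanishes, is an integrable function of $Z$. By homogeneity $\E[a(\hat z,x)\mid Z]=0$. Therefore
\[
 0=\E\Bigl[g\,\phi(\hat z)\frac{\chi(\cos\theta)}{\rho(\cos\theta)}\,a(\hat z,x)\Bigr]
 =\int\phi(u)\,\E\bigl[g\,\chi(u^\top\hat x)\,a(u,x)\bigr]\,du .
\]
The inner expectation is continuous in $u$ and $\phi$ is arbitrary, so it vanishes everywhere.
\end{proof}

\begin{lemma}[Symmetry]\label{lem:sym}
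Let $2\le\dim N\le n$.
\begin{enumerate}
\item If at some time $Q_g$ is invariant under $SO(N)$ for every position and every $g$, then the grid is $N$-symmetric.
\item If the grid is $N$-symmetric, then $\Pi D=0$ almost surely at every time.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} Averaging a function over $SO(N)$ and over $O(N)$ gives the same result, since both average over spheres in $N$. So each $Q_g$ is $O(N)$-invariant, and $(Ux_i,Z_{-i})$ has the law of $(x_i,Z_{-i})$ for $U\in O(N)$. The characteristic function of the noise in $Z_{-i}$ is nonzero near the origin. Dividing by it shows that $(Ux_i,X_{-i})$ and $(x_i,X_{-i})$ have the same characteristic function near the origin. Both vectors are bounded, so these functions are analytic and agree everywhere.

\emph{(b)} Let $U$ be Haar distributed on $O(N)$ and independent of $(X,Z)$. Replacing $(x_i,z_i)$ by $(Ux_i,Uz_i)$ preserves the law of $(X,Z)$ and turns $\Pi x_i$ into $U\Pi x_i$. Given $(X,Z)$, the map $U(I-2\Pi)$ is also Haar distributed. Using it in place of $U$ leaves $Uz_i$ unchanged and reverses the sign of $U\Pi x_i$. Hence $\E[\phi(Z)\Pi x_i]=0$ for all bounded $\phi$, that is, $\Pi D=0$.
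\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Suppose that an additive formulation ties with (P). Its error is then finite. Let $(N,\mu)$ attain it. Since $C_{\mathrm P}(N,\mu)\ge\Ec_d(\mathrm P)$, equation \eqref{eq:saving} gives
\begin{equation}\label{eq:tie}
 z_N^\top(D-cz-\mu)=0\quad\text{almost surely, at every position and for $q$-almost every $t$.}
\end{equation}

\emph{(a)} Fix a time at which \eqref{eq:tie} holds for (E). Lemma~\ref{lem:test} applies to $a(z,x)=z_N^\top(P_Tx-\mu)$, extended by zero at $z=0$.

We first show that $\mu=0$. Since $a(x,x)=-\mu^\top x$, Lemma~\ref{lem:test}(a), averaged over positions, gives $\mu^\top\E x_N=0$. By \eqref{eq:angles}, at every time the target $P_NP_TD$ has mean $\E[\sin^2\theta]\,\E x_N$. A component of $\mu$ orthogonal to $\E x_N$ would therefore strictly increase the error. So the optimal $\mu$ is also a multiple of $\E x_N$, and $\mu=0$.

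Take unit vectors $v\in N^\perp$ and $w\in N$, and let $u(\tau)=\cos\tau\,v+\sin\tau\,w$. Then $(I-uu^\top)u_N=\sin\tau\cos\tau\,u'(\tau)$, so $a(u,x)=R\sin\tau\cos\tau\,u'(\tau)^\top\hat x$. For large $j$, Lemma~\ref{lem:test}(b) with $\chi=\chi_j'$ gives
\[
 \frac{d}{d\tau}\Phi_j(u(\tau))=\E\bigl[g\,\chi_j'(u^\top\hat x)\,u'(\tau)^\top\hat x\bigr]=0,\qquad 0<\tau<\frac\pi2 .
\]
Thus $\Phi_j(v)=\Phi_j(u(\tau))=\Phi_j(w)$ for every pair $v,w$. Both subspaces are nonzero, so every unit vector lies on one of these closed arcs, and $\Phi_j$ is constant. Letting $j\to\infty$, each $Q_g$ is a multiple of $du$. By Lemma~\ref{lem:sym}(a), applied to $\R^n$, the grid is pure noise. Conversely, for pure noise Lemma~\ref{lem:sym}(b) gives $P_TD=0$, so $f=0$ has zero error under (E) and (P).

\emph{(b)} At $t=1/2$ we have $\bar c_t=c_{\rm ex}=1$. If $q$ is concentrated there, the claim for (S) is therefore (a). Otherwise a tie gives \eqref{eq:tie} at some $t\ne1/2$. Lemma~\ref{lem:test}(a) with $a(z,x)=z_N^\top(x-\bar c_tz-\mu)$ yields
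\[
 (1-\bar c_t)\,\E|x_N|^2=\mu^\top\E x=\bigl(1-(1-2t)\bar c_t\bigr)\E|x_N|^2 .
\]
Hence $2t\bar c_t\,\E|x_N|^2=0$, so $x_N=0$ and $z_N=t\varepsilon_N$. But then $\E\,a(z,x)=-\bar c_tt^2k\ne0$, a contradiction.

For (C), the optimal bias is $\mu=\E x_N$, because $\E D=\E x$ at every time. In a tie, Lemma~\ref{lem:test}(a) with $a(z,x)=z_N^\top(x-\mu)$ gives $\E|x_N-\mu|^2=0$. So $x$ lies in the $d$-dimensional affine subspace $\mu+N^\perp$. Conversely, if $x$ lies in such a subspace then so does $D$, and $f=D$ has zero error under (C) and (P).

\emph{(c)} If $k=1$, then $\Pi=0$. Let $k\ge2$. If $x_N=\mu$ is constant, then $C_{\mathrm P}(N,\mu)=0$. If the grid is $N$-symmetric, then $C_{\mathrm P}(N,0)=0$ by Lemma~\ref{lem:sym}(b).

Conversely, let $\Ec_d(\mathrm P)=0$. The minimum is attained, so for some $(N,\mu)$ and some time, $\Pi(D-\mu)=0$ almost surely at every position. Let $L=P_NLP_N$ be any antisymmetric matrix on $N$. Then $Lz\in N\cap z^\perp$, and Lemma~\ref{lem:test}(b) with $a(z,x)=(Lz)^\top(x-\mu)$ gives
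\begin{equation}\label{eq:rot}
 \E\bigl[g\,\chi(u^\top\hat x)\,(Lu)^\top(x-\mu)\bigr]=0\quad\text{for all unit vectors }u .
\end{equation}

If $\mu=0$, take $\chi=\chi_j'$ with $j$ large. Then \eqref{eq:rot} says that $\Phi_j(\exp(\tau L)u)$ does not depend on $\tau$. So $\Phi_j$, and hence $Q_g$, is $SO(N)$-invariant. By Lemma~\ref{lem:sym}(a) the grid is $N$-symmetric.

If $\mu\ne0$, take $g=1$ and $\chi=\chi_j$. Multiply \eqref{eq:rot} by $(Lu)^\top\mu$, integrate over $u$ and let $j\to\infty$. By \eqref{eq:approx} and $(L\hat x)^\top x=0$, we obtain $\E(\hat x^\top L\mu)^2=0$. The vectors $L\mu$ span $N\cap\mu^\perp$, so $x_N=\xi(x)\mu$ almost surely, where $\xi(x)=\mu^\top x/|\mu|^2$. Now \eqref{eq:rot} reads
\[
 \bigl((Lu)^\top\mu\bigr)\;\E\bigl[\chi_j(u^\top\hat x)(\xi(x)-1)\bigr]=0 .
\]
Choose $L$ with $L\mu\ne0$. The first factor is nonzero on a dense set, so the second vanishes for all $u$. Multiply it by $\xi(Ru)-1$, integrate and use \eqref{eq:approx} again. This gives $\E(\xi(x)-1)^2=0$, so $x_N=\mu$ almost surely at every position.
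\end{proof}

\subsection{Size of the gap}

From here on, $q$ is the velocity loss. We begin with two consequences of the orthogonality of $x-D$ to functions of $Z$.

First, the error matrix of $D$ is at most that of the linear estimate $M(M+\sigma^2I)^{-1}(x+\sigma\varepsilon)$, which is $\sigma^2M(M+\sigma^2I)^{-1}$. Integrating against $d\sigma/\sigma^2$ gives
\begin{equation}\label{eq:K}
 0\preceq K\preceq\frac\pi2M^{1/2}.
\end{equation}

Second, for $\gamma>0$ define the skip coefficient $c_\gamma$ by $c_\gamma z=\gamma^2(x+\sigma\varepsilon)/(\gamma^2+\sigma^2)$, so that $c_1=\bar c_t$. Then $x-c_\gamma z=\sigma(\sigma x-\gamma^2\varepsilon)/(\gamma^2+\sigma^2)$, and
\begin{equation}\label{eq:edm}
\begin{split}
 \|D_N-c_\gamma z_N\|_q^2&=\int_0^\infty\frac{\sigma^2\E|x_N|^2+\gamma^4k}{(\gamma^2+\sigma^2)^2}\,d\sigma-\tr(P_NK)\\
 &=\frac\pi4\Bigl(\frac{\E|x_N|^2}{\gamma}+\gamma k\Bigr)-\tr(P_NK).
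\end{split}
\end{equation}
Taking the infimum over $\gamma$ and using \eqref{eq:saving}, we get for every $N$ of dimension $k$
\begin{equation}\label{eq:Pupper}
 \Ec_d(\mathrm P)\le\frac\pi2\sqrt{k\,\E|x_N|^2}-\tr(P_NK).
\end{equation}

\begin{lemma}[Cost of projection for a given head]\label{lem:head}
For every subspace $N$ of dimension $1\le k\le n$,
\[
 C_{\mathrm P}(N,0)=\frac\pi2\,m_k\,\E|x_N|-\tr(P_NK)+\Delta(N),\qquad
 \Delta(N)=\Bigl\|\frac{z_N^\top(x-D)}{|z_N|}\Bigr\|_q^2 .
\]
Moreover $\sqrt k-2/\sqrt k\le m_k\le\sqrt k$ and $0\le\Delta(N)\le7\delta$.
\end{lemma}

\begin{proof}
\emph{The identity.} Since $\Pi$ is a function of $z$,
\[
 \|\Pi D\|_q^2=\|\Pi x\|_q^2-\|\Pi(x-D)\|_q^2=\|\Pi x\|_q^2-\tr(P_NK)+\Delta(N).
\]
Write $a=x_N$, $b=\varepsilon_N$ and $y=a+\sigma b=z_N/(1-t)$. If $k=1$ or $a=0$, then $\Pi x=0$. Otherwise let $b_\perp$ be the length of the component of $b$ orthogonal to $a$, whose conditional mean is $m_k$. Then $|\Pi x|^2=\sigma^2|a|^2b_\perp^2/|y|^2$. By the symmetry $b\mapsto-b$, conditionally on $a$,
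\[
 \E\int_0^\infty|\Pi x|^2\frac{d\sigma}{\sigma^2}
 =\frac12\,\E\int_{-\infty}^\infty\frac{|a|^2b_\perp^2}{|a+\sigma b|^2}\,d\sigma
 =\frac\pi2\,|a|\,\E b_\perp .
\]
So $\|\Pi x\|_q^2=\frac\pi2m_k\E|x_N|$.

\emph{The constant $m_k$.} The bounds are trivial for $k=1$. For $k\ge2$ we have $\E b_\perp^2=k-1$ and $\E b_\perp^4\le(k-1)(k+1)$. The first gives the upper bound. H\"older's inequality gives
\[
 m_k\ge\frac{(\E b_\perp^2)^{3/2}}{(\E b_\perp^4)^{1/2}}\ge\frac{k-1}{\sqrt{k+1}}\ge\sqrt k-\frac2{\sqrt k}.
\]

\emph{The remainder.} If $k\le7$, then \eqref{eq:K} gives $\Delta(N)\le\tr(P_NK)\le\frac\pi2\sqrt{kn}=\frac\pi2k^{3/4}\delta\le7\delta$.

Let $k\ge8$ and $\hat y=y/|y|$. The variable $\hat y^\top D$ is the best mean-square predictor of $\hat y^\top a$ from $Z$, so any other predictor bounds $\E(\hat y^\top(x-D))^2$ from above. We use one predictor for small $\sigma$ and another for large $\sigma$.

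Condition on $a$, and let $s$ be the cosine of the angle between $b$ and $a$, or between $b$ and a fixed vector of $N$ if $a=0$. Then $s$ is symmetric and independent of $|b|$. The Beta laws of $s^2$ and $|b|^2/n$ (the latter is constant if $k=n$) give
\[
 \E\frac{s^2}{1-s^2}=\frac1{k-3},\qquad \E\frac1{1-s^2}=\frac{k-2}{k-3},\qquad
 \E|b|^2=k,\qquad \E|b|^{-2}=\frac{n-2}{n(k-2)}\le\frac1{k-2}.
\]
In particular, $\zeta=|b|-(k-2)/|b|$ satisfies $\E\zeta^2\le2$.

The James--Stein predictor $|y|-\sigma^2(k-2)/|y|$ has error of absolute value $\sigma\bigl|\,|a||b|s+\sigma|b|\zeta\,\bigr|/|y|$. By Cauchy--Schwarz,
\[
 \bigl(|a||b|s+\sigma|b|\zeta\bigr)^2\le\bigl(|a|^2+\sigma^2|b|^2\bigr)\bigl(|b|^2s^2+\zeta^2\bigr).
\]
Also $|y|^2=(|a|^2+\sigma^2|b|^2)(1+\eta s)$, where $\eta\in[0,1]$ does not depend on $s$. Averaging $1/(1+\eta s)$ over the sign of $s$ gives at most $1/(1-s^2)$. Hence
\[
 \E\bigl(\hat y^\top(x-D)\bigr)^2\le\sigma^2\,\E\frac{|b|^2s^2+\zeta^2}{1-s^2}\le\sigma^2\,\frac{3k-4}{k-3}\le4\sigma^2 .
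\]

For the predictor $0$, use $|y|^2\ge\sigma^2|b|^2(1-s^2)$ and $|a|^2\le n$ to get
\[
 \E\bigl(\hat y^\top(x-D)\bigr)^2\le\E\frac{|a|^2(|a|+\sigma|b|s)^2}{\sigma^2|b|^2(1-s^2)}\le\frac{n^2/\sigma^2+n}{k-3}.
\]
Integrate against $d\sigma/\sigma^2$, using the first bound for $\sigma\le\delta$ and the second for $\sigma>\delta$. Since $n=\sqrt k\,\delta^2$,
\[
 \Delta(N)\le\Bigl(4+\frac{k}{3(k-3)}+\frac{\sqrt k}{k-3}\Bigr)\delta\le7\delta. \qedhere
\]
\end{proof}

\begin{lemma}[The bias can be dropped]\label{lem:bias}
For (E) and (S), $\Ec_d=\min_NC(N,0)$. The same holds for (P) if $\rank M\ne d+1$.
\end{lemma}

\begin{proof}
In all three cases $C(N,0)<\infty$. A nonzero constant $\mu$ has $\|\mu\|_q=\infty$, so the triangle inequality settles (E) and (S).

If $C_{\mathrm P}(N,\mu)<\infty$ with $\mu\ne0$, then $\|\Pi\mu\|_q<\infty$, and so $\liminf_{t\to0}\E|\Pi\mu|^2=0$. On the event $x_N\ne0$, $|\Pi\mu|$ tends to the distance from $\mu$ to $\R x_N$ as $t\to0$. By Fatou's lemma, $x_N\in\R\mu$ almost surely, so $\rank M\le d+1$. If $\rank M\le d$, a subspace $N\subseteq\ker M$ already has $C_{\mathrm P}(N,0)=0$.
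\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{(a)} For symmetric $B$, the minimum of $\tr(P_NB)$ over $\dim N=k$ is $\tail_dB$. The formula for (S) thus follows from Lemma~\ref{lem:bias} and \eqref{eq:edm} with $\gamma=1$.

For (E), equation \eqref{eq:h} gives $P_Tx-P_TD=x-D$. Hence $C_{\mathrm E}(N,0)=\|P_NP_Tx\|_q^2-\tr(P_NK)$. At fixed $\Omega$, \eqref{eq:angles} gives $d\sigma/\sigma^2=\sin\Omega\,d\theta/\sin^2\theta$, with $\theta$ running from $0$ to $\Omega$. Averaging over $e$,
\[
 \int_0^1\E\bigl[P_Tx\,(P_Tx)^\top\bigr]\frac{dt}{t^2}
 =n\,\E\Bigl[\sin\Omega\int_0^\Omega\Bigl(\sin^2\theta\;\hat x\hat x^\top+\cos^2\theta\;\frac{I-\hat x\hat x^\top}{n-1}\Bigr)d\theta\Bigr].
\]
The integrals of $\sin^2\theta$ and $\cos^2\theta$ are $\Omega/2\mp\sin(2\Omega)/4$. Each averages to $\pi/4$ under $\Omega\mapsto\pi-\Omega$, a map that preserves $\sin\Omega$ and the law of $\Omega$. The matrix above therefore equals
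\[
 \frac\pi4\,\E\sin\Omega\,\Bigl(M+\frac{nI-M}{n-1}\Bigr)=e_{\mathrm E}\Bigl(I+\frac{n-2}nM\Bigr),
\]
which proves the formula for (E).

Since $(n-1)/n=\E\sin^2\Omega\le\E\sin\Omega\le1$, we have $\frac\pi4\le e_{\mathrm E}\le\frac\pi4\frac n{n-1}$. In
\[
 C_{\mathrm E}(N,0)-C_{\mathrm S}(N,0)=\Bigl(e_{\mathrm E}-\frac\pi4\Bigr)k+\Bigl(\frac{n-2}ne_{\mathrm E}-\frac\pi4\Bigr)\E|x_N|^2,
\]
the first term lies in $[0,\pi/4]$ and the second in $[-\pi/2,0]$. These bounds are uniform in $N$, so they pass to the minima.

\emph{(b)} We have $0\le\frac\pi2(\sqrt k-m_k)\E|x_N|\le\pi\sqrt{n/k}\le\pi\delta$. By Lemma~\ref{lem:head}, $C_{\mathrm P}(N,0)$ minus the objective of $G_d$ lies in $[-\pi\delta,7\delta]$ for every $N$. The upper bound follows from $\Ec_d(\mathrm P)\le C_{\mathrm P}(N_G,0)$, and the lower bound from Lemma~\ref{lem:bias}.

\emph{(c)} The objective of $A_d$ exceeds that of $G_d$ by exactly $\frac\pi4\E(\sqrt k-|x_N|)^2$. So $A_d-G_d$ is at least this quantity at $N_A$ and at most this quantity at $N_G$. Combine this with (a), (b) and $\delta\ge1$. For \eqref{eq:gap}, subtract \eqref{eq:Pupper} at $N_A$ from $\Ec_d(\mathrm E)\ge A_d-\pi/2$.
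\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
\emph{(a)} Let $B=\frac\pi4(I+M)-K$, so that $\Ec_d(\mathrm S)=\tail_dB$. By \eqref{eq:K},
\[
 \frac\pi4(M^{1/2}-I)^2\preceq B\preceq\frac\pi4(I+M),
\]
which gives the bounds for (S). The bound for (P) is \eqref{eq:Pupper} with $N$ spanned by the last $k$ eigenvectors of $M$.

For the gap, let $\ell$ be the number of indices $j\le d$ with $\lambda_j>4$. Order the eigenvectors of $B$ by decreasing eigenvalue. Let the first $\ell$ span $F$ and the last $k$ span $N_A$. Then
\[
 \ell+\tr(P_FM)\ \ge\ \frac4\pi\tr(P_FB)\ \ge\ \sum_{j\le\ell}\bigl(\sqrt{\lambda_j}-1\bigr)^2=\ell+\Lambda_d .
\]
Since $F\perp N_A$ and $\tr M=n$, we get $\E|x_{N_A}|^2\le n-\Lambda_d$. Now apply \eqref{eq:gap}.

\emph{(b)} Given $x$, any other possible value $x'$ satisfies $z^\top x'=z^\top x$ with probability zero, because $\varepsilon^\top(x-x')$ has no atoms. So $x$ is almost surely the only possible value on the hyperplane \eqref{eq:h}, and $D=x$. Thus $K=0$ and $\Delta(N)=0$. The formulas follow from Theorem~\ref{thm:size}(a) and Lemmas~\ref{lem:head} and~\ref{lem:bias}.

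\emph{(c)} Let the block $V_l$ have dimension $n_l$ and radius $\sqrt{n_lv_l}$, so that $M=v_lI$ on $V_l$. The grid is $V_l$-symmetric, so $C_{\mathrm P}(V_l,0)=0$ by Lemma~\ref{lem:sym}(b). Lemma~\ref{lem:head} then gives
\[
 \tr(P_{V_l}K)\ge\frac\pi2\,m_{n_l}\sqrt{n_lv_l}\ge\frac\pi2(n_l-2)\sqrt{v_l}.
\]
Hence the positive semidefinite matrix $K'=\frac\pi2M^{1/2}-K$ satisfies
\[
 \tr K'\le\pi\sum_l\sqrt{v_l}\le\frac\pi{n_0}\tr M^{1/2}\le\frac{\pi n}{n_0}.
\]
The right side of \eqref{eq:edm} equals $\frac\pi{4\gamma}\tr\bigl(P_N(M^{1/2}-\gamma I)^2\bigr)+\tr(P_NK')$. Its minimum over $N$ therefore lies between $H_d(\gamma)$ and $H_d(\gamma)+\pi n/n_0$. This proves both bounds for (S) and, by \eqref{eq:saving}, the upper bound for (P).

For the lower bound we use the Poincar\'e inequality \citep{bgl}. The uniform law on a sphere of radius $r$ in $\R^m$, $m\ge2$, satisfies $\operatorname{Var}\phi\le\frac{r^2}{m-1}\E|\nabla\phi|^2$ for Lipschitz $\phi$, and a product of such laws satisfies the same inequality with the largest of the constants. As $x\mapsto|x_N|$ is $1$-Lipschitz, $\operatorname{Var}|x_N|\le2\lambda_1$. So $\E|x_N|\ge\sqrt{\E|x_N|^2}-\sqrt{2\lambda_1}$. Also $\E|x_N|\le\sqrt{k\lambda_1}$. Lemma~\ref{lem:head} and \eqref{eq:K} now give
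\[
 C_{\mathrm P}(N,0)\ge\frac\pi2\sqrt{k\,\E|x_N|^2}-\frac\pi2\tr(P_NM^{1/2})-\frac\pi2\bigl(\sqrt{2k\lambda_1}+2\sqrt{\lambda_1}\bigr).
\]
The first two terms together equal $\inf_\gamma\frac\pi{4\gamma}\tr\bigl(P_N(M^{1/2}-\gamma I)^2\bigr)$, which is at least $\inf_\gamma H_d(\gamma)$. The last term is at most $6\sqrt{k\lambda_1}$ in absolute value. Lemma~\ref{lem:bias} completes the proof.
\end{proof}

\end{document}
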